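\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\pr}{\mathbb P}
\newcommand{\Psuc}{\pr(\mathrm{suc})}
\newcommand{\ee}{\mathrm e}

\title{The capacity of adaptive tropical group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tropical group testing each defective item has a level, such as a PCR cycle threshold, and a test reports the lowest level in its pool. We determine how many adaptive tests are needed, without delays, to recover $K$ defectives and their levels among $N$ items. The answer is $(1\pm\delta)\kappa\log_2(N/K)\pm O_\delta(K)$, uniformly in the number and sizes of the levels. Here $\kappa$ is an explicit function of the level sizes, given by the capacity region of a write-once memory. The lower bound is a new counting bound which holds for every algorithm. The upper bound is attained on every input by a deterministic zero-error algorithm that is told neither $K$ nor the level sizes. For a fixed number of levels, it follows that the previous counting bound is attainable for exactly one choice of level proportions, and we show that three stages of testing reach the optimum with small error. For polynomially many levels of equal size, the optimal number of tests per defective is generically an integer, which we identify.
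\end{abstract}

\section{Introduction}

\subsection{Tropical group testing and the counting bound}

In classical group testing \cite{dorfman,survey} we look for $K$ defective items among $N$, using tests that say whether a pool contains a defective. The basic limit of this problem is well understood. No algorithm with $T$ tests succeeds with probability above $2^T/\binom NK$ \cite{bja}, and Hwang's adaptive algorithm \cite{hwang} always succeeds with $\log_2\binom NK+O(K)$ tests. This is why the rates of other algorithms, including non-adaptive ones, are measured against $\log_2\binom NK$.

A PCR machine gives more than a binary answer. It reports a cycle threshold (Ct) value, which is governed mainly by the strongest sample in the pool. Wang, Gabrys and Vardy \cite{wang} modelled this by \emph{tropical group testing}, in which a test returns the minimum of the levels of its items. Paligadu, Johnson and Aldridge \cite{pja} studied the version with $d$ finite levels, $K_r$ items at level $r$, and all samples loaded at the same time. They analysed three non-adaptive algorithms and proved the counting bound
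\begin{equation}\label{eq:old}
\Psuc\le (d+1)^T\Big/\binom N{\vc K},\qquad \binom N{\vc K}=\frac{N!}{K_1!\cdots K_d!\,(N-K)!}.
\end{equation}
They also raised two questions \cite[Sections 3.2 and 5.3]{pja}. How does the difficulty of this problem compare with the classical one? Which vectors $\vc K=(K_1,\dots,K_d)$ make it easiest and hardest?

For fixed $d$ and $K=o(N)$, the bound \eqref{eq:old} calls for about $K\log_2(N/K)/\log_2(d+1)$ tests. Running Hwang's algorithm and then testing each defective takes about $K\log_2(N/K)$ tests, and we know of no better first-order upper bound. The gap between these two numbers is the entire possible benefit of observing levels. In this paper we close it.

\subsection{Related models}

Earlier adaptive algorithms for the tropical model rely on \emph{delays}, which let the tester add a chosen offset to the level of each sample. Wang \emph{et al.}\ \cite{wang} need $3K+1$ tests with unlimited delays, and about $4K\log_\ell N$ with delays up to $\ell$. In cascaded group testing \cite{mirza,mcmorrow} the tester orders the pool and is told its first defective item. In both settings the tester decides which items take priority. In ours the priorities are part of the unknown input, and a strong defective conceals every weaker one pooled with it.

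The constant in our answer comes from a different subject. A \emph{write-once memory} consists of bits which can be changed from $0$ to $1$ but never back. Rivest and Shamir \cite{rivest} showed that it can hold several messages in succession. The possible rates $(R_1,\dots,R_d)$ for $d$ writes are those satisfying
\begin{equation}\label{eq:wom}
R_r\le h(a_r)\prod_{s<r}(1-a_s)\quad(1\le r\le d)
\end{equation}
for some $a_1,\dots,a_d\in[0,1]$, where $h$ is the binary entropy \cite{heegard}. We prove that this region also governs tropical group testing. Informally, a test with outcome $r$ is a bit used up by the $r$th write, since it tells us nothing about weaker levels. Our proofs do not use any coding theorem for these memories.

\subsection{Our contributions}

We define an \emph{effective number of defectives} $\kappa(\vc K)$, which is computed by a $d$-step recursion, and put
\[
T^*=\kappa(\vc K)\log_2(N/K).
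\]
Our two main results hold for all $N$, $d$ and $\vc K$. Theorem \ref{thm:ach} gives, for each $\delta>0$, a deterministic algorithm which recovers every input with at most
\[
(1+\delta)T^*+C_\delta K
\]
tests, without being told $K$, $d$ or $\vc K$. Theorem \ref{thm:count} shows that every algorithm, even a randomised one which knows $\vc K$, has
\[
\Psuc\le \ee^{K^2/N}\,2^{T-T^*}.
\]
Thus $T^*$ is a sharp threshold, for both zero error and small error, whenever $\log(d+1)=o(\log(N/K))$. This answers both questions from \cite{pja} for adaptive testing. It also shows that \eqref{eq:old} can underestimate the number of tests by a factor approaching $\log_2(d+1)$.

We add two complements. For fixed $d$, three stages of parallel tests are enough to reach $T^*$ (Theorem \ref{thm:stages}). When there are polynomially many levels of equal size, the term of order $K$ matters, and the threshold is obtained by rounding the bound from \eqref{eq:old} up to a whole number of tests per defective (Theorem \ref{thm:many}). For example, if $K=N^\alpha$ defectives all have different levels and $1/\alpha$ is not an integer, the threshold is $\lceil1/\alpha\rceil K$.

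Section \ref{sec:notation} sets out the model and defines $\kappa$. We describe our algorithm in Section \ref{sec:alg} and analyse it in Section \ref{sec:ach}. Section \ref{sec:conv} contains the converse, and Sections \ref{sec:stages} and \ref{sec:many} contain the two complements.

\section{Notation and tropical model}\label{sec:notation}

Item $i$ has a level $U_i\in\{1,\dots,d,\infty\}$, and is defective if $U_i<\infty$. Lower levels are called stronger. There are $K_r$ items of level $r$, and $K=\sum_rK_r\ge1$. The \emph{level of a set} $A$ is $\min_{i\in A}U_i$, taken to be $\infty$ if $A$ is empty. Testing $A$ reveals its level, and the test is negative if this is $\infty$.

An adaptive algorithm chooses each pool after seeing the earlier outcomes, and succeeds if it outputs $\vc U=(U_1,\dots,U_N)$. As in \cite{pja}, the success probability $\Psuc$ refers to a uniformly random $\vc U$ with the given $\vc K$. We write $\log$ for $\log_2$, measure $h$ in bits, and abbreviate `with probability tending to one' to w.h.p.

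\begin{definition}
A \emph{budget} for $\vc x\in[0,\infty)^d$ is a real sequence $t_1\ge\dots\ge t_{d+1}\ge0$ such that
\[
t_r\,h(t_{r+1}/t_r)\ge x_r\qquad(1\le r\le d),
\]
where the left side is $0$ if $t_r=0$. We write $\kappa(\vc x)$ for the least possible $t_1$, and call a budget attaining it optimal.
\end{definition}

One should think of $t_r\log(N/K)$ as the number of tests with outcome at least $r$. These are the only tests that say anything about level $r$, and for that level each of them has just two possible answers.

It is convenient to write $\phi(x,y)=(x+y)h(x/(x+y))$, so that the constraint reads $\phi(t_r-t_{r+1},t_{r+1})\ge x_r$. The function $\phi$ is concave, homogeneous of degree one, and non-decreasing in each argument.

Minimising from the weakest level backwards gives $\kappa(\vc x)=\tau_1$, where $\tau_{d+1}=0$ and $\tau_r$ is found as follows. If $x_r\ge2\tau_{r+1}$ then $\tau_r=x_r$. Otherwise $\tau_r$ is the solution in $[\tau_{r+1},2\tau_{r+1})$ of $\tau_rh(\tau_{r+1}/\tau_r)=x_r$. In particular, empty levels have no effect. Table \ref{tab} gives some values, and shows that the order of the levels matters.

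\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
$\vc K$ & classical, $K$ & optimal, $\kappa(\vc K)$ & bound \eqref{eq:old}, $K/\log(d+1)$\\ \hline
$(1,1)$ & 2 & 1.294 & 1.262\\
$(4,1)$ & 5 & 4.000 & 3.155\\
$(1,4)$ & 5 & 4.165 & 3.155\\
$(2,2,2,2,2)$ & 10 & 4.006 & 3.869\\ \hline
\end{tabular}
\caption{Numbers of tests as $N\to\infty$, in units of $\log(N/K)$.}\label{tab}
\end{table}

We also use a cruder quantity. Sort the entries of $\vc x$ as $x_{(1)}\ge x_{(2)}\ge\cdots$, call the position of a level in this list its \emph{rank}, and put
\[
\Lambda(\vc x)=\sum_{\rho\ge1}\frac{x_{(\rho)}}{\log(\rho+1)} .
\]

\begin{lemma}\label{lem:kappa}
Let $\vc x\ne\vc0$ and $X=\sum_rx_r$.
\begin{enumerate}
\item[(a)] The function $\kappa$ is non-decreasing in each coordinate, homogeneous and subadditive.
\item[(b)] We have $X/\log(d+1)\le\kappa(\vc x)\le X$. The upper bound is attained exactly when only one $x_r$ is positive. The lower bound is attained exactly when $\vc x=X\vc\theta^*$, where
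\[
\theta^*_{d+1-j}=\frac{(j+1)\log(j+1)-j\log j}{(d+1)\log(d+1)}\qquad(1\le j\le d).
\]
\item[(c)] We have $\Lambda(\vc x)/3\le\kappa(\vc x)\le2\Lambda(\vc x)$.
\item[(d)] If non-negative vectors satisfy $\vc e^{(1)}+\dots+\vc e^{(J)}\le\vc x$ in each coordinate, then $\sum_j\Lambda(\vc e^{(j)})\le\log(2J)\,\Lambda(\vc x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app}. The lower bound in (b) is the known fact that $d$ writes to a write-once memory have total rate at most $\log(d+1)$ \cite{heegard}.
\end{proof}

\section{Description of the algorithms}\label{sec:alg}

\subsection{General remarks}

A \emph{cell} is a set of items whose level is finite and known to the algorithm. A defective is \emph{hidden} if its level is higher than that of the cell containing it.

Suppose that we had $K$ disjoint cells with one defective in each. We could then search one cell of every level in the same test, because the outcome would tell us which search had been answered. The procedure \textsc{Race} does this at the optimal rate. Hidden defectives cause two difficulties: they give misleading answers, and they may be discovered after the opportunity to share tests has passed. We therefore run \textsc{Race} for a short time only, and then repair its mistakes with a second procedure, \textsc{Sweep}. This is always correct but loses a constant factor. The full algorithm, \textsc{Zoom}, alternates the two.

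\subsection{Race}

The input consists of disjoint cells of $2^b$ items each, of which $k_r$ have level $r$. Fix $\epsilon>0$, and an integer $c=c(\epsilon)\ge1$ such that $x-\frac12\log(4x)\ge x/(1+\epsilon)$ for all $x\ge2c$. Take an optimal budget for $\vc k$. For each level with $k_r>0$, put
\begin{equation}\label{eq:mn}
m_r=\Big\lceil(1+\epsilon)b\,\frac{t_r-t_{r+1}}{k_r}\Big\rceil+c,\qquad
n_r=\Big\lceil(1+\epsilon)b\,\frac{t_{r+1}}{k_r}\Big\rceil+c .
\end{equation}
The number $\phi=\phi(m_r,n_r)$ satisfies $\phi\ge(1+\epsilon)b$ and $\phi\ge2\min\{m_r,n_r\}\ge2c$. The standard estimate $\binom{m+n}m\ge2^{\phi(m,n)}\sqrt{(m+n)/(8mn)}$ \cite[Lemma 4.7.1]{ash} then gives
\[
\log\binom{m_r+n_r}{m_r}\ge\phi-\tfrac12\log(4\phi)\ge b .
\]
So within each cell of level $r$ we can give the items distinct binary words with $m_r$ ones and $n_r$ zeros. Limiting the number of ones is the idea behind classical group testing with few positive responses \cite{debonis,damaschke}. Here it limits how often one level blocks the weaker ones.

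\begin{algorithm}[\textsc{Race}]
Each level $r$ with $k_r>0$ has a \emph{searcher}, which takes its cells in turn and collects $m_r+n_r$ binary answers for each. Its \emph{candidates} are the items of its current cell whose words begin with the answers collected for that cell. Its \emph{request} is the set of candidates whose next digit is $1$. Until all searchers have finished, repeat the following.
\begin{enumerate}
\item Test the union of the requests of the unfinished searchers, obtaining outcome $y$.
\item Each unfinished searcher $r$ records $0$ if $r<y$, records $1$ if $r=y$, and records nothing if $r>y$.
\end{enumerate}
Output the final candidate of each cell, if there is one.
\end{algorithm}

\subsection{Sweep}

The input consists of disjoint sets of at most $2^b$ items each. The procedure maintains disjoint cells which cover all the defectives in these sets, and shrinks them to singletons.

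\begin{algorithm}[\textsc{Sweep}]
Test each input set, and keep the positive ones as cells. For $s=2^{b-1},2^{b-2},\dots,1$, make the following \emph{pass}.
\begin{enumerate}
\item Call a cell \emph{active} if it is not a singleton. Suppose there are $k$ active cells, $k_r$ of them at level $r$. Split each active cell of level $r$ as evenly as possible into $\lfloor2k/k_r\rfloor$ \emph{parts}, and label these parts $r$.
\item Distribute the non-empty parts among $2k$ \emph{columns}, so that no column has two parts with the same label.
\item For each column, repeat the following until it is empty. Test the union of its parts. If the test is negative, discard them all. If the outcome is $r<\infty$, then:
\begin{enumerate}
\item remove from the column all parts with label at most $r$;
\item if one of these has label $r$, test it alone, and keep it as a cell if its level is $r$;
\item let $R$ be the union of the removed parts that were not kept, cut $R$ into $\lceil|R|/s\rceil$ pieces of size at most $s$, test each piece, and keep the positive ones as cells.
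\end{enumerate}
\item Replace the active cells by the cells kept in step 3.
\end{enumerate}
Output the final cells with their levels.
\end{algorithm}

\subsection{Zoom}

Let $H=\lceil\log N\rceil$, and add dummy non-defective items to make $2^H$ in all. The \emph{blocks at depth} $z$ are the $2^z$ consecutive intervals of $2^{H-z}$ items. The level of a union of blocks is the minimum of their levels, so blocks can be treated as items. As in classical multistage splitting \cite{li}, we find the positive blocks at greater and greater depths.

\begin{algorithm}[\textsc{Zoom}, with integer parameter $P\ge4$]
Test all the items together, and stop if the test is negative. Set $z=0$. While $z<H$, perform the following \emph{phase}.
\begin{enumerate}
\item Let $k$ be the number of positive blocks at depth $z$. Put
\[
L=H+1-\log k,\qquad b=\min\{\lceil L/P\rceil,\,H-z\}.
\]
Regard each of these blocks as a cell whose $2^b$ items are blocks at depth $z+b$.
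\item Run \textsc{Race} on these cells with $\epsilon=1/P$.
\item Test each output of \textsc{Race} alone, and remove it from its cell.
\item Run \textsc{Sweep} on the $k$ remaining sets, and increase $z$ by $b$.
\end{enumerate}
\end{algorithm}

Steps 3 and 4 together find every positive block at the new depth, with its level. At depth $H$ this is the vector $\vc U$.

\section{Analysis of the algorithm: achievability}\label{sec:ach}

\begin{theorem}\label{thm:ach}
For every $\delta>0$ there are constants $P$ and $C_\delta$, depending only on $\delta$, with the following property. For all $N$, $d$ and $\vc U$ with $K\ge1$, \textsc{Zoom} recovers $\vc U$ using at most
\[
(1+\delta)\,\kappa(\vc K)\log(N/K)+C_\delta K
\]
tests.
\end{theorem}

\subsection{Proof outline}

We first show that each mistake by \textsc{Race} is caused by a hidden item, and so is matched by an increase in the number of positive blocks of the same level. The total increase at level $r$ is at most $K_r$. Hence \textsc{Sweep} has to find at most $2K_r$ blocks of level $r$ over the whole run, and it follows each of them for just one phase. This makes its share of the tests small.

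\subsection{Searching all levels at once}

\begin{lemma}\label{lem:race}
Suppose the $k$ cells given to \textsc{Race} contain $k_r'$ items of level $r$, and $k'$ defectives in all. Then \textsc{Race} uses at most
\[
(1+\epsilon)b\,\kappa(\vc k)+2(c+1)k+(k'-k)
\]
tests. At most $2(k'_r-k_r)$ items of level $r$ are missing from its output.
\end{lemma}

\begin{proof}
Every cell of level $r$ contains an item of level $r$, so at most $k'_r-k_r$ items of that level are hidden. Call a test with finite outcome $r$ \emph{genuine} if searcher $r$ made a request containing an item of level $r$. Call it \emph{spurious} otherwise.

In a spurious test, an item of level $r$ lies in the request of some other searcher $s$. Its cell has level $s$, so $s<r$ and the item is hidden. Searcher $s$ records $0$, after which the item is never tested again. There are therefore at most $k_r'-k_r$ spurious tests with outcome $r$.

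After a genuine test with outcome $r$, the answers for the current cell of searcher $r$ still form the beginning of a word with $m_r$ ones. So there are at most $k_rm_r$ such tests.

Let $r$ be a searcher that finishes last. Every test either gives it an answer or has outcome below $r$. The number of tests is thus at most
\[
k_r(m_r+n_r)+\sum_{s<r:\,k_s>0}k_sm_s+(k'-k).
\]
Substituting \eqref{eq:mn} and using $t_r+\sum_{s<r}(t_s-t_{s+1})=\kappa(\vc k)$ gives the first claim.

Initially the candidates in a cell of level $r$ include an item of level $r$. This remains true after an answer $0$, and after an answer $1$ from a genuine test. So all but at most $k'_r-k_r$ of these $k_r$ cells output an item of level $r$, which gives the second claim.
\end{proof}

\subsection{Finding the remaining defectives}

\begin{lemma}\label{lem:sweep}
Suppose the $k_0$ sets given to \textsc{Sweep} contain $e_r$ items of level $r$, and $E$ defectives in all. Then \textsc{Sweep} finds them all, with their levels, using at most $k_0+28b\,\Lambda(\vc e)+10E$ tests.
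\end{lemma}

\begin{proof}
An item is discarded only after it appears in a negative test, and every cell has been tested alone. By induction, all cells have size at most $s$ after the pass with parameter $s$. So the output is correct.

Consider an active cell of level $r$. One of its parts contains an item of level $r$. While this part is in its column, all outcomes for the column are at most $r$. It is removed only by an outcome of at least $r$, so it is kept in step 3(b). Choose one such part as the \emph{heir} of the cell. In particular the total number of cells never decreases, and it never exceeds $E$.

Take a pass with $k$ active cells in which the number of cells increases by $g$. Each positive column test leads to at least one kept cell, since the item responsible for the outcome lies in a removed part. So the number $f$ of positive column tests is at most $k+g$. There are at most $2k$ negative column tests, and at most $f$ tests in step 3(b). The active cells hold at most $2sk$ items, so step 3(c) uses at most $f+2k$ tests. The pass therefore costs at most $4k+3f\le7k+3g$ tests.

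It remains to sum $k$ over the $b$ passes. Write $\Lambda=\Lambda(\vc e)$, and call a pass \emph{large} if $k\ge2\Lambda$. The other passes contribute at most $2b\Lambda$. If level $r$ has rank $\rho$ in $\vc e$, then $\Lambda\ge\rho e_r/\log(\rho+1)\ge e_r\sqrt\rho/2$. In a large pass we thus have $k/k_r\ge\sqrt\rho$, so each active cell of level $r$ is split into at least $\lfloor2\sqrt\rho\rfloor\ge\sqrt{\rho+1}$ parts.

The cells of level $r$ form at most $e_r$ chains of successive heirs. Each chain reaches a singleton after being active in at most $\lceil2b/\log(\rho+1)\rceil$ large passes. Summing over the levels, the large passes contribute at most $2b\Lambda+E$. The number of tests is at most $k_0+7(4b\Lambda+E)+3E$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Correctness follows from Lemma \ref{lem:sweep}. Let $\vc k^{(j)}$ count the positive blocks of each level at the start of phase $j$. In this proof, $k^{(j)}$ denotes their total, and $z_j,L_j,b_j$ are the parameters of the phase. Every block has a child of the same level, so the counts are non-decreasing with depth and end at $\vc K$. Put $\vc e^{(j)}=\vc k^{(j+1)}-\vc k^{(j)}$, with total $E_j$. By Lemmas \ref{lem:race} and \ref{lem:sweep}, phase $j$ uses at most
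\begin{equation}\label{eq:phase}
(1+1/P)\,b_j\kappa(\vc k^{(j)})+(2c+4)k^{(j)}+21E_j+56\,b_j\Lambda(\vc e^{(j)})
\end{equation}
tests. We have $\sum_jE_j\le K$, and we bound the sums of the other three terms in turn.

\emph{The first term.} There are at most $2^z$ positive blocks at depth $z$. By Lemma \ref{lem:kappa}(a) and (b), splitting the sum at $z=\log K$,
\[
\sum_jb_j\kappa(\vc k^{(j)})\le\sum_{z=0}^{H-1}\min\{2^z,\kappa(\vc K)\}\le2K+(H-\log K)\kappa(\vc K)\le T^*+3K .
\]

\emph{The second term.} Put $L_*=H+1-\log K$, so that $1\le L_*\le L_j$. Since $k^{(j)}\le2^{z_j}$, the remaining depth satisfies $H-z_j\le L_j-1$. Every phase except the last descends by at least $L_j/P$.

Fix $i\ge0$, and consider the phases with $2^{-i-1}K<k^{(j)}\le2^{-i}K$. Their remaining depth is less than $L_*+i$, while $L_j\ge L_*+i$. So there are at most $P$ of them, and $\sum_jk^{(j)}\le2PK$.

\emph{The last term.} Call phase $j$ \emph{early} if $L_j>2L_*$, and \emph{late} otherwise. In an early phase, $k^{(j+1)}\le2^{b_j}k^{(j)}$ and $b_j\le L_j/4+1$ give
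\[
\log\frac K{k^{(j+1)}}\ge L_j-L_*-b_j\ge\frac{L_j}2-b_j\ge b_j-2 .
\]
Since $\Lambda(\vc e^{(j)})\le E_j=k^{(j+1)}-k^{(j)}$, it follows that
\[
\sum_{j\text{ early}}b_j\Lambda(\vc e^{(j)})\le\int_0^K\Big(2+\log\frac Kx\Big)\,dx\le4K .
\]
A late phase has remaining depth less than $2L_*$, so there are at most $2P$ late phases. Each has $b_j\le2L_*/P+1$. Lemma \ref{lem:kappa}(c) gives $L_*\Lambda(\vc K)\le3T^*+2K$, so by Lemma \ref{lem:kappa}(d),
\[
\sum_{j\text{ late}}b_j\Lambda(\vc e^{(j)})\le K+\frac{2\log(4P)}P\,(3T^*+2K).
\]

Summing \eqref{eq:phase} and adding the initial test, we obtain at most
\[
\Big(1+\frac{1+336\log(4P)}P\Big)T^*+CK
\]
tests, where $C$ depends only on $P$. Taking $P$ large completes the proof.
\end{proof}

\section{Converse results}\label{sec:conv}

For $\vc\lambda\in[0,\infty)^d$, define $Z(\vc\lambda)=Z_1$ by the recursion
\begin{equation}\label{eq:Z}
Z_{d+1}=1,\qquad Z_r=\big(1+Z_{r+1}^{1/\lambda_r}\big)^{\lambda_r},
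\end{equation}
where $Z_r=Z_{r+1}$ if $\lambda_r=0$.

\begin{theorem}\label{thm:count}
Consider any adaptive algorithm using at most $T$ tests, which may be randomised and may know $\vc K$. For every $\vc\lambda\in[0,1]^d$,
\begin{equation}\label{eq:family}
\Psuc\le Z(\vc\lambda)^T\,\prod_{r=1}^d\binom N{K_r}^{1-\lambda_r}\Big/\binom N{\vc K}.
\end{equation}
Consequently $\Psuc\le\ee^{K^2/N}\,2^{T-T^*}$.
\end{theorem}

The choice $\vc\lambda=(1,\dots,1)$ gives $Z=d+1$ and recovers \eqref{eq:old}. Write $T_\eta$ for the least $T$ with which some algorithm has $\Psuc\ge\eta$, so that $T_1$ is the zero-error optimum.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If $T^*/K\to\infty$, then $T_\eta/T^*\to1$ for every fixed $\eta\in(0,1]$. This applies whenever $\log(d+1)=o(\log(N/K))$.
\item[(b)] For all $K\le N/2$ and $0.9\le\eta\le1$, with absolute implied constants,
\[
T_\eta=\Theta\bigg(K+\log\frac NK\sum_{\rho\ge1}\frac{K_{(\rho)}}{\log(\rho+1)}\bigg).
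\]
\end{enumerate}
\end{corollary}

\begin{remark}
Let $d$ be fixed, $K=o(N)$ and $\vc K/K\to\vc\theta$. The optimal number of tests is then asymptotic to $\kappa(\vc\theta)\log\binom NK$, so the capacity is $1/\kappa(\vc\theta)$ bits per test. By Lemma \ref{lem:kappa}(b), the tropical problem is strictly easier than the classical one as soon as two of the $\theta_r$ are positive. The unique easiest profile is $\vc\theta^*$, and it is the only one for which \eqref{eq:old} gives the right threshold. For $d=2$ it is approximately $(0.579,0.421)$.
\end{remark}

\subsection{Proof of the counting bound}

We first identify the best choice of $\vc\lambda$.

\begin{lemma}\label{lem:dual}
There is $\vc\lambda\in[0,1]^d$ with $Z(\vc\lambda)=2$ and $\sum_r\lambda_rK_r=\kappa(\vc K)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:kappa}, $\vc x\mapsto\kappa(|x_1|,\dots,|x_d|)$ is a norm. Putting $t_1=1$ and $a_r=1-t_{r+1}/t_r$ shows that the non-negative part of its unit ball is the region \eqref{eq:wom}. The dual norm of $\vc\lambda\ge\vc0$ is therefore
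\[
\max_{\vc a}\sum_r\lambda_rh(a_r)\prod_{s<r}(1-a_s)=\log Z(\vc\lambda).
\]
To obtain this equality, maximise over $a_d,\dots,a_1$ in turn, using $\max_a\{\lambda h(a)+(1-a)v\}=\lambda\log(1+2^{v/\lambda})$.

By duality, some $\vc\lambda$ of dual norm $1$ has $\vc\lambda\cdot\vc K=\kappa(\vc K)$, and we may replace its entries by their absolute values. Each coordinate vector has norm $1$, so $\lambda_r\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
By conditioning on the random choices, we may assume that the algorithm is a deterministic decision tree of depth exactly $T$. Enlarge the set of inputs to all tuples $(S_1,\dots,S_d)$ of sets with $|S_r|=K_r$, which need not be disjoint. On such an input, a pool returns the least $r$ for which it meets $S_r$, or $\infty$ if there is none.

An outcome $y$ says that the pool misses $S_r$ for each $r<y$, and that it meets $S_y$ if $y<\infty$. These are separate conditions on the separate sets. Hence the inputs reaching any node form a product $\mathcal F_1\times\dots\times\mathcal F_d$. Give the node weight $\prod_r|\mathcal F_r|^{1-\lambda_r}$, or weight $0$ if no input reaches it.

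At a node of positive weight, let $a_r$ be the proportion of $\mathcal F_r$ that meets the pool. The total weight of the children, divided by the weight of the node, is at most
\[
\sum_{r=1}^da_r^{1-\lambda_r}\prod_{s<r}(1-a_s)^{1-\lambda_s}+\prod_{s=1}^d(1-a_s)^{1-\lambda_s},
\]
with $0^0=1$. H\"older's inequality gives
\[
a_r^{1-\lambda_r}+(1-a_r)^{1-\lambda_r}Z_{r+1}\le Z_r .
\]
Applying this for $r=d,\dots,1$ bounds the ratio by $Z(\vc\lambda)$.

The root has weight $\prod_r\binom N{K_r}^{1-\lambda_r}$, and every reachable leaf has weight at least $1$. So the numerator of \eqref{eq:family} bounds the number of reachable leaves. Each leaf is correct for at most one $\vc U$, which proves \eqref{eq:family}.

Finally, take $\vc\lambda$ from Lemma \ref{lem:dual}. Since $\binom N{K_r}\ge(N/K)^{K_r}$, we have $\prod_r\binom N{K_r}^{\lambda_r}\ge2^{T^*}$. Also
\[
\prod_r\binom N{K_r}\Big/\binom N{\vc K}\le\prod_{i=0}^{K-1}\Big(1-\frac iN\Big)^{-1}\le\exp\Big(-N\int_0^{K/N}\ln(1-u)\,du\Big)\le\ee^{K^2/N}.
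\]
Substituting these in \eqref{eq:family} gives the second bound.
\end{proof}

\subsection{The optimal number of tests}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) follows from Theorems \ref{thm:ach} and \ref{thm:count}, together with $T^*/K\ge\log(N/K)/\log(d+1)$. Given these theorems and Lemma \ref{lem:kappa}(c), for part (b) it suffices to show that $T_\eta>K/2$.

Suppose a deterministic algorithm uses $T\le K/2$ tests. Form $\vc U^-$ by keeping a uniformly random set of $T$ defectives and making the others non-defective. For each positive test on $\vc U$, pick an item attaining the outcome. With probability at least $1/\binom KT$ all these items are kept, and then the algorithm gives the same output on $\vc U^-$ as on $\vc U$. Given $\vc U^-$, however, the set of deleted defectives is uniform among $\binom{N-T}{K-T}$ possibilities. Hence
\[
\Psuc\le\binom KT\Big/\binom{N-T}{K-T}\le\prod_{j=1}^{K-T}\frac{T+j}{K+j}\le(2/3)^{K/2}<0.9 .
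\]
Averaging gives the same bound for randomised algorithms.
\end{proof}

\section{Testing in three stages}\label{sec:stages}

PCR tests are run in parallel, so we would like to use as little adaptivity as possible. A \emph{stage} is a batch of tests chosen using only the outcomes of earlier batches.

\begin{theorem}\label{thm:stages}
Fix $d$ and $\alpha\in(0,1)$. Let $K=N^{\alpha+o(1)}$ and $K_r/K\to\theta_r>0$ for each $r$. For every $\delta>0$ there is a three-stage algorithm, given $\vc K$, which uses at most $(1+\delta)T^*$ tests and has $\Psuc\to1$.
\end{theorem}

The last two stages follow a classical pattern: approximate recovery by random coding \cite{sc}, followed by a cheap correction \cite{scarlett}. The first stage separates the levels, so that each can be pooled at its own density.

\begin{proof}
Fix small $\epsilon,\gamma>0$. Take an optimal budget for $\vc\theta$, and put $q_r=t_{r+1}/t_r\in(0,1)$.

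\emph{Stage 1.} Split the items into $\lceil K\sqrt{\ln N}\rceil=o(T^*)$ nearly equal groups, and test each. The expected number of pairs of defectives sharing a group is $o(K)$. So w.h.p.\ the number $k_r$ of groups of level $r$ is $K_r-o(K)$ for every $r$. Fix such a $\vc U$. For the analysis, choose in each positive group a \emph{leader} whose level is that of the group. Let $S_r$ be the set of leaders of level $r$. Only $o(K)$ defectives are not leaders.

\emph{Stage 2.} Use $T=\lceil(1+\epsilon)t_1K\log(N/K)\rceil$ tests. Each item in a group of level $r$ joins each pool independently with probability $p_r$, where $(1-p_r)^{k_r}=q_r$.

An \emph{$r$-transversal} consists of one item from each group of level $r$. It \emph{conflicts} with a test if the outcome is $r$ and it misses the pool, or if the outcome exceeds $r$ and it meets the pool. Let $\widehat S_r$ be an $r$-transversal with the fewest conflicts. We claim that w.h.p.\ $|S_r\setminus\widehat S_r|\le\gamma k_r$.

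Let $Y'_1,\dots,Y'_T$ be the outcomes we would see if only the leaders were defective. Since each $p_r=O(1/K)$, w.h.p.\ these differ from the true outcomes in $o(T)$ places. The set $S_r$ has no conflicts with $\vc Y'$, so $\widehat S_r$ has $o(T)$ conflicts with $\vc Y'$.

Write $q=q_r$ and $n=Tt_r/t_1$. W.h.p.\ there are $nq+o(T)$ tests with $Y'>r$. Moreover, for every $S'\subseteq S_r$, writing $|S'|=(1-x)k_r$, there are $n(q^{1-x}-q)+o(T)$ tests with $Y'=r$ that miss $S'$. This follows from Hoeffding's inequality and a union bound over at most $2^K=2^{o(T)}$ subsets. Condition on a placement of the leaders with these properties.

Take an $r$-transversal with $xk_r$ non-leaders, where $x\ge\gamma$. These non-leaders miss each pool independently with probability $q^x$. The probability that the transversal has only $o(T)$ conflicts with $\vc Y'$ is therefore at most
\[
2^{o(T)}(q^x)^{nq}(1-q^x)^{n(q^{1-x}-q)}=2^{-nq^{1-x}h(q^x)+o(T)} .
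\]
The function $v\mapsto\ee^vh(\ee^{-v})$ vanishes at $0$ and has the decreasing derivative $-\ee^v\log(1-\ee^{-v})$. By concavity, $q^{1-x}h(q^x)\ge xh(q)$. The budget gives $nh(q)\ge(1+\epsilon)\theta_rK\log(N/K)$. There are at most $2^K(N/K)^{xk_r}$ transversals with $xk_r$ non-leaders, so a union bound proves the claim.

\emph{Stage 3.} Test the at most $K$ members of the sets $\widehat S_r$ individually. W.h.p.\ the other items include at most $2\gamma K$ defectives. Place each of them in each of $\lceil6\gamma K\ln N\rceil$ pools independently with probability $1/(2\gamma K)$. Decode with the tropical COMP rule of \cite{pja}, which assigns to each item the highest outcome among its tests. This is correct for any item that appears in a pool with no other defective, so the error probability is at most $N^{1-3/\ee+o(1)}$.

The three stages use $(1+\epsilon+O(\gamma)+o(1))T^*$ tests, as required.
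\end{proof}

\section{Polynomially many levels}\label{sec:many}

If levels are measured very finely, then $T^*=O(K)$ and Corollary \ref{cor} gives only the order of magnitude. For levels of equal size we can find the constant here too.

\begin{theorem}\label{thm:many}
Let $K=N^{\alpha+o(1)}$, $d=N^{\beta+o(1)}$ and $K_r=K/d$ for all $r$, where $0<\beta\le\alpha<1$ and $(1-\alpha)/\beta$ is not an integer. Put
\[
m=1+\Big\lceil\frac{1-\alpha}\beta\Big\rceil .
\]
Then $T_\eta/K\to m$ for every fixed $\eta\in(0,1)$.
\end{theorem}

In this regime \eqref{eq:old} gives $1+(1-\alpha)/\beta$ tests per defective. The rounding arises because almost every defective has to be responsible for a whole number of outcomes of its own.

\subsection{Achievability}

Put $n_0=\lceil K/\ln N\rceil$ and $p=(\ln N)^3/K$. Draw a matrix $(x_{ti})$ with $mK+n_0$ rows and independent Bernoulli$(p)$ entries. Test the rows in order, leaving out items that have been \emph{retired}. Following \cite{pja}, let $\mu_i$ be the highest outcome so far among the pools containing $i$. We retire $i$, with label $\mu_i$, as soon as $\mu_i$ is finite and $i$ has been in $m$ pools with outcome $\mu_i$.

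At the end, declare the unretired items non-defective. \emph{Accept} the label $r$ of a retired item if some pool with outcome $r$ contained it and no other item labelled $r$. This is the tropical DD rule of \cite{pja}, applied to the retired items. Test all other retired items individually.

A pool with outcome $r$ contains an unretired item of level $r$, and such an item retires after $m$ of these pools. So at most $mK/d$ rows have outcome $r$, and at least $n_0$ rows are negative.

\emph{Correctness.} For a defective $i$, call row $t$ \emph{open} if the other items in its pool have level at least $U_i$. This is determined before $x_{ti}$ is revealed. If $i$ is never retired, then there are at least $n_0$ open rows, and $x_{ti}=1$ in fewer than $m$ of the first $n_0$ of them. This has probability at most $\pr(\mathrm{Bin}(n_0,p)<m)=o(1/N)$. So w.h.p.\ every defective is retired. In that case each pool with outcome $r$ contains an item whose level and label are both $r$, and so every accepted label is correct.

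\emph{The number of individual tests.} Call a label \emph{false} if it is below the true level. For $r<U_i$, whether row $t$ has outcome $r$ is also determined before $x_{ti}$ is revealed. So $i$ receives label $r$ with probability at most $(pmK/d)^m$. The expected number of false labels is at most
\[
Nd\,(pmK/d)^m=N^{1-\beta(m-1)+o(1)}=o(K).
\]
The expected number of defectives that share a row with another defective of the same level is at most $(mK+n_0)\,d\,(pK/d)^2=o(K)$.

Any other defective with a true label $r$ is accepted unless its pools of outcome $r$ contain an item falsely labelled $r$. Each falsely labelled item lies in just $m$ pools whose outcome equals its label, so it obstructs at most $m$ of these defectives. By Markov's inequality, w.h.p.\ we make $o(K)$ individual tests. Stopping if this allowance is exceeded gives $T_\eta\le(m+o(1))K$.

\subsection{Converse}

Consider a deterministic algorithm with $T\le(m-\delta)K$ tests, and put $\gamma=\delta/(2m)$. Assign each positive test to one item in its pool that attains the outcome. Call a defective \emph{light} if it is assigned at most $m-1$ tests. At least $2\gamma K$ defectives are light, so at least $\gamma d$ levels contain at least $j=\lceil\gamma K/d\rceil$ light defectives. Let $A_r$ be the event that level $r$ does so and the algorithm succeeds. Then
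\begin{equation}\label{eq:light}
\Psuc\le\frac1{\gamma d}\sum_r\pr(A_r).
\end{equation}

Fix $r$. Choose a uniformly random set $S$ of $j$ items of level $r$, and form $\vc U^-$ by making them non-defective. Given $\vc U^-$, the set $S$ is uniform among $\binom{N-K+j}j$ possibilities.

In the run on $\vc U$, let $D$ be the set of times at which the outcome differs from the one $\vc U^-$ would give for the same pool. At these times the outcome is $r$, so $\vc U^-$ and $D$ determine the whole run. If the algorithm succeeds, they therefore determine $S$. Every test in $D$ is assigned to a member of $S$, so $|D|\le(m-1)j$ when all members of $S$ are light. On $A_r$ this happens with probability at least $1/\binom{K/d}j$. Hence, for large $N$,
\begin{align*}
\pr(A_r)&\le\binom{K/d}j\sum_{i\le(m-1)j}\binom{mK}i\Big/\binom{N-K+j}j\\
&\le\bigg(\frac\ee\gamma\Big(\frac{2\ee d}\gamma\Big)^{m-1}\frac{2K}{Nd}\bigg)^j .
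\end{align*}
The expression in the outer brackets is $N^{\beta(m-2)-(1-\alpha)+o(1)}$, which tends to zero. So $\Psuc\to0$ by \eqref{eq:light}, uniformly over deterministic algorithms, and hence also for randomised ones. This completes the proof of Theorem \ref{thm:many}. \qed

\section{Discussion}

We have shown that observing levels replaces the number of defectives $K$ in the classical answer by the effective number $\kappa(\vc K)$. When $T^*/K\to\infty$, it makes no first-order difference whether we allow errors, allow randomness, or know the level sizes. The quantity $T^*$ can therefore play the role in tropical group testing that $\log\binom NK$ plays in the classical theory.

Several questions remain open. We have not optimised the constants in Theorem \ref{thm:ach}, and a practical algorithm would need much smaller ones. When $T^*=O(K)$ we know the leading constant only in the setting of Theorem \ref{thm:many}. The decoder in Theorem \ref{thm:stages} uses exhaustive search, and we do not know whether two stages are enough, as they are in the classical case \cite{scarlett}. Finally, noise in the outcomes destroys the product structure behind Theorem \ref{thm:count}, so the adaptive capacity with noisy Ct values appears to need a different argument.

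\appendix

\section{Properties of the effective number of defectives}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
(a) Monotonicity and homogeneity are immediate. Since $\phi$ is concave and homogeneous, it is superadditive. So the sum of budgets for $\vc x$ and $\vc y$ is a budget for $\vc x+\vc y$.

(b) Each coordinate vector has $\kappa=1$, so $\kappa(\vc x)\le X$ by (a). The budget $(\frac32,1,\frac12)$ shows that $\kappa(1,1)<2$. By subadditivity, the upper bound is therefore strict when two entries are positive.

For the lower bound, take an optimal budget. The probability vector
\[
(t_1-t_2,\dots,t_d-t_{d+1},t_{d+1})/t_1
\]
has entropy $\sum_r(t_r/t_1)h(t_{r+1}/t_r)\ge X/t_1$, by the chain rule. This entropy is at most $\log(d+1)$. Equality throughout holds exactly when the vector is uniform and every budget constraint is tight. This means that $t_r$ is proportional to $d+2-r$ and $\vc x=X\vc\theta^*$.

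(c) For every $a\in(0,1)$ we have $\phi(u,v)\le-u\log a-v\log(1-a)$. Take an optimal budget, and for the level $r$ of rank $\rho$ use $a=(\rho+1)^{-2}$. This gives
\[
\frac{x_r}{\log(\rho+1)}\le2(t_r-t_{r+1})-t_1\log\big(1-(\rho+1)^{-2}\big).
\]
Summing, and using $\prod_{j\ge2}(1-j^{-2})=\frac12$, we obtain $\Lambda(\vc x)\le3\kappa(\vc x)$.

For the other direction, first let $\vc x$ have $j$ entries equal to $1$ and the rest $0$. Put $u=1/\log(j+1)$, $t_{d+1}=ju$ and $t_r=t_{r+1}+ux_r$. This is a budget, because $\phi(u,v)\ge u\log(1+v/u)$. So $\kappa(\vc x)\le2j/\log(j+1)\le2\Lambda(\vc x)$. A general $\vc x$ is a non-negative combination of indicator vectors of nested sets. Over this combination $\Lambda$ is additive and $\kappa$ is subadditive.

(d) Put $w_i=1/\log(i+1)$, and let $\Sigma_i(\vc x)$ be the sum of the $i$ largest entries of $\vc x$, padded with zeros. Then $\Lambda(\vc x)=\sum_{i\ge1}(w_i-w_{i+1})\Sigma_i(\vc x)$. The $i$ largest entries of the $J$ vectors occupy at most $iJ$ coordinates, so $\sum_j\Sigma_i(\vc e^{(j)})\le\Sigma_{iJ}(\vc x)$. Hence
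\[
\sum_j\Lambda(\vc e^{(j)})\le\sum_\rho x_{(\rho)}\,w_{\lceil\rho/J\rceil}.
\]
Finally, $\rho+1\le J(\lceil\rho/J\rceil+1)$ gives $w_{\lceil\rho/J\rceil}\le(1+\log J)\,w_\rho$.
\end{proof}

\end{document}
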